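# A Short Proof of Misclassification Consistency for Group Nearest Shrunken Centroids, with a Corrected Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Group Nearest Shrunken Centroids (gNSC) classifies expression profiles while selecting whole gene pathways. The main theorem of Yang, Han, Irizarry and Liu (2014) asserts that its excess misclassification error is of order $1/n$. That theorem is false as printed, already with two variables, so it cannot be proved at its stated strength. We give a short proof of a corrected theorem, which needs no additional assumption on the model and holds for every tuning parameter in $[0,1]$. The proof combines an elementary inequality for affine classifiers with a moment bound for a single centroid. Examples show that none of the added terms can be dropped. We recover the published bound for independent pathways when the signal dimension grows, and we obtain the rate $1/n$ for independent pathways when the selected centroids are left unshrunk.

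## 1 Introduction

Microarray studies usually measure far more genes than samples, and a useful classifier must discard most of them. Tibshirani, Hastie, Narasimhan and Chu (2002) introduced Nearest Shrunken Centroids (NSC), which does this by soft thresholding the class means. Related rules have a well developed theory. Bickel and Levina (2004) quantified the cost of ignoring correlations. Fan and Fan (2008) studied the noise contributed by useless features. Girard (2009) bounded the excess error of a linear rule by the errors in its direction and offset, and deduced rates of order $(\log d)/n$ in dimension $d$. Cai and Zhang (2019) found the minimax rates for sparse discriminant analysis.

Yang et al. (2014) extended NSC to $K$ groups of variables. Their main result, Theorem 3.4, takes a tuning parameter $\lambda=O(n^{-1/2}[\log n\log K]^{1/4})$ and claims

$$
\mathcal C(g)-\mathcal C(g^*)=O_P\Big(c_s s^2\omega_0^4\,\frac{\log s\log\omega_0}{n}\Big)+c_s\,O(a_{n,d}^2). \tag{1.1}
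$$

Here $g$ is gNSC, $g^*$ is the Bayes rule, $s$ counts the informative groups, and $\omega_0$ bounds the group weights. The quantity $c_s$ is the squared distance between the class means, and $a_{n,d}$ measures the dependence between informative and uninformative variables.

The bound (1.1) misses three sources of error: correlation among informative groups, shrinkage bias, and false selections when $\lambda$ is small. Its last term should also be linear in $a_{n,d}$. We prove the theorem with these corrections. The gNSC score is a signed sum of $2K$ affine functions, one for each centroid, and the excess error is bounded by a multiple of the squared $L^2$ error of that score. By the triangle inequality and linearity of expectation, it suffices to study one centroid, whatever the dependence between groups. The argument does not use support recovery, matrix concentration or sample splitting.

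The closest earlier argument is that of Girard (2009), who treats hard thresholding with a diagonal covariance and a split sample. Our Lemma A.1 and inequality (B.1) are versions of his Theorem 5.1, and we prove them directly. Bounding thresholding error separately on signal and null coordinates follows Donoho and Johnstone (1994). We use no result of Yang et al. (2014). Their appendix was not available to us, so our comparison concerns their published statements.

Section 2 recalls NSC and the textbook facts we need. Section 3 states the corrected theorem, together with corrected estimation and sparsity recovery results. Section 4 determines situations in which (1.1) fails and in which it holds. The proofs are in Appendices A and B.

## 2 Background

### 2.1 Nearest Shrunken Centroids

Let $\widehat\mu_{mj}$ be the mean of a centred variable $j$ in class $m$, and let $\widehat\sigma_j$ be its within-class standard deviation. In its basic form, NSC with threshold $\tau$ replaces this mean by

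$$
\operatorname{sign}(\widehat\mu_{mj})\,(|\widehat\mu_{mj}|-\tau\widehat\sigma_j)_+ . \tag{2.1}
$$

A new point is assigned to the closest shrunken centroid in standardized distance.

### 2.2 Wishart and Chi-Square Distributions

Let $\nu W$ be a $p\times p$ Wishart matrix with identity scale and $\nu\ge 2p+6$ degrees of freedom.

**(F1)** If $y$ is independent of $W$ and almost surely nonzero, then $\nu\,y^Ty/(y^TW^{-1}y)$ has the $\chi^2_{\nu-p+1}$ law and is independent of $y$ (Muirhead 1982, Theorem 3.2.12).

**(F2)** We have $\mathbb EW^{-1}=\kappa_1I$ and $\mathbb EW^{-2}=\kappa_2I$ (von Rosen 1988), where

$$
\kappa_1=\frac{\nu}{\nu-p-1},\qquad \kappa_2=\frac{\nu^2(\nu-1)}{(\nu-p)(\nu-p-1)(\nu-p-3)} .
$$

Both numbers are $1+O(p/\nu)$. Hence, for fixed $y$ and an absolute constant $C$,

$$
\mathbb E\|(W^{-1}-I)y\|_2^2=(\kappa_2-2\kappa_1+1)\|y\|_2^2\le C(p/\nu)\|y\|_2^2 .
$$

**(F3)** Chernoff's bound gives $\mathbb P(\chi_j^2>t)\le 2^{j/2}e^{-t/4}$ and $\mathbb P(|\chi_j^2/j-1|>1/2)\le 2e^{-j/32}$.

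## 3 Method

We write $\|\cdot\|$ for the operator norm, $\phi$ for the standard Gaussian density and $\bar\Phi$ for its upper tail. All parameters may depend on $n$, except the positive constants $c_1,\dots,c_4$ in the assumptions. The letters $c,C$ denote positive constants that depend only on these and may change between lines. All statements concern sufficiently large $n$.

### 3.1 Model

We observe $n$ independent copies of $(X,Y)$, where $Y$ is uniform on $\{0,1\}$ and

$$
(X\mid Y=m-1)\sim N(\mu_m,\Sigma),\qquad m=1,2 .
$$

The matrix $\Sigma$ is positive definite and $\mu_1\ne\mu_2$. The $d$ coordinates are partitioned into groups $G_1,\dots,G_K$ of sizes $d_1,\dots,d_K$. Put $\mu_{mk}=(\mu_m)_{G_k}$, $\Sigma_k=\Sigma_{G_kG_k}$ and $D=\operatorname{diag}(\Sigma_1,\dots,\Sigma_K)$. Define

$$
\Delta=\mu_2-\mu_1,\quad \mu_a=\frac{\mu_1+\mu_2}{2},\quad \xi=\Sigma^{-1}\Delta,\quad \delta=(\Delta^T\xi)^{1/2},\quad c_s=\|\Delta\|_2^2 .
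$$

For a rule $g$, let $\mathcal C(g)$ be its probability of error on a new observation, given the training sample. The Bayes rule is $g^*=\mathbf 1\{f^*>0\}$ with $f^*(x)=\xi^T(x-\mu_a)$, and $\mathcal C(g^*)=\bar\Phi(\delta/2)$.

### 3.2 Group Nearest Shrunken Centroids

Let $n_m$ be the size of class $m$ and $\widehat\mu_{mk}$ its sample mean on $G_k$. Let $\widehat\Sigma_k$ be the pooled within-class covariance on $G_k$, with divisor $n-2$. Given weights $\omega_{mk}$ and a deterministic $\lambda\in[0,1]$, set

$$
\widetilde\mu_{mk}=\Big(1-\frac{\lambda\omega_{mk}}{\|\widehat\mu_{mk}\|_k}\Big)_+\widehat\mu_{mk},\qquad \|v\|_k=(v^T\widehat\Sigma_k^{-1}v)^{1/2}.
$$

The gNSC rule is $g=\mathbf 1\{\widehat f>0\}$, where

$$
\widehat f=\sum_{k=1}^K(\widehat\ell_{2k}-\widehat\ell_{1k}),\qquad 
\widehat\ell_{mk}(x)=\widetilde\mu_{mk}^T\widehat\Sigma_k^{-1}\big(x_{G_k}-\tfrac12\widetilde\mu_{mk}\big). \tag{3.1}
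$$

**Remark 3.1.** This is the rule in Equation (3.13) of Yang et al. (2014). We use the norm in their Equation (3.3), whose square root is omitted after their Equation (3.8). We read their sample covariance as the pooled one, and we take $\mathcal C(g)$ to be the actual error probability, for which they display a plug-in expression. The failure of (1.1) does not depend on these choices (Remark 4.1).

### 3.3 Theoretical Properties

Define

$$
S_m=\{k:\mu_{mk}\ne0\},\qquad \mathcal S=\{k:\mu_{1k}\ne\mu_{2k}\},\qquad s=|\mathcal S| .
$$

Define $\widehat S_m$ and $\widehat{\mathcal S}$ in the same way from the $\widetilde\mu_{mk}$.

#### 3.3.1 Estimation Consistency

The assumptions are those of Yang et al. (2014), with (A3) slightly weakened.

**(A1)** For $m=1,2$ and $k\in S_m$, both $\|\Sigma_k^{-1/2}\mu_{mk}\|_2$ and $\|\mu_{mk}\|_2$ lie in $(c_1,c_2)$.

**(A2)** Every eigenvalue of every $\Sigma_k^{-1}$ is at least $c_3$.

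**(A3)** $c_4\sqrt{d_k}\le\omega_{mk}\le\omega_0$, where $\omega_0^2=o(n)$.

The three theorems below hold with one constant $c_0>0$ that depends only on $c_4$.

**Theorem 3.1.** *(Estimation Consistency) Under (A1)–(A3), for all $m$ and $k$,*

$$
\mathbb P\big(\|\widetilde\mu_{mk}-\mu_{mk}\|_2>3c_3^{-1/2}\lambda\omega_{mk}\big)\le Ce^{-c_0n\lambda^2}.
$$

#### 3.3.2 Sparsity Recovery and Misclassification Consistency

Put $K_\lambda=Ke^{-c_0n\lambda^2}$. The remaining assumption of Yang et al. (2014) is:

**(A4)** $S_1\cup S_2=\mathcal S$.

**Theorem 3.2.** *(Sparsity Recovery) Under (A1)–(A4), if $\lambda\omega_0\le c_1/3$, then*

$$
\mathbb P\big(\widehat S_1=S_1,\ \widehat S_2=S_2,\ \widehat{\mathcal S}=\mathcal S\big)\ge1-CK_\lambda .
$$

Let $\mathcal M=\bigcup_{k\in\mathcal S}G_k$ and

$$
a_{n,d}=\big\|(\Sigma^{-1})_{\mathcal{MM}}-(\Sigma_{\mathcal{MM}})^{-1}\big\|,\qquad
b_{n,d}=\big\|(\Sigma_{\mathcal{MM}})^{1/2}\big[(D_{\mathcal{MM}})^{-1}-(\Sigma_{\mathcal{MM}})^{-1}\big]\big\| .
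$$

The first quantity is the one in (1.1). The second vanishes exactly when the informative groups are independent within each class.

**Theorem 3.3.** *(Misclassification Consistency) Under (A1)–(A4), for every sequence $\lambda\in[0,1]$,*

$$
\mathcal C(g)-\mathcal C(g^*)\le O_P\bigg(\frac{\omega_0^2}{\delta^2}\Big[\frac{s^2}{n}+s^2\lambda^2+\frac{K_\lambda^2}{n}\Big]\bigg)+\frac{4c_s}{\delta^2}\big(a_{n,d}+b_{n,d}^2\big). \tag{3.2}
$$

**Remark 3.2.** Yang et al. (2014) impose $\mu_1+\mu_2=0$ for identifiability. We do not need this. When it holds, (A1) gives $c_s\ge4c_1^2s$ and $\delta\ge\max_k\|\Sigma_k^{-1/2}\Delta_{G_k}\|_2\ge2c_1$, so the factors $\delta^{-2}$ are bounded.

## 4 Application to the Published Bound

### 4.1 Where the Bound Fails

Take groups of size one, $\omega_{mk}=\omega_0=2$, unit variances, and

$$
\mu_2=-\mu_1=(1,2,0,\dots,0)^T. \tag{4.1}
$$

Assumptions (A1)–(A4) hold in their original form, with $s=2$ and $c_s=20$. The right side of (1.1) is $O_P(1/n)+O(a_{n,d}^2)$.

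**Proposition 4.1.** *(Lower Bounds) In model (4.1), let $\lambda\to0$ and write $\mathcal E=\mathcal C(g)-\mathcal C(g^*)$. Each lower bound below holds with probability tending to one.*

*(a) If $K=2$ and $\Sigma_{12}=1/2$, then $a_{n,d}=0$ and $\mathcal E\ge c$.*

*(b) If $K=3$, $\Sigma_{12}=\Sigma_{23}=0$, $\Sigma_{13}=n^{-1/4}$ and $n\lambda^2\to\infty$, then $b_{n,d}=0$, $a_{n,d}\sim n^{-1/2}$ and $\mathcal E\ge c\,a_{n,d}$.*

*(c) If $\Sigma=I$ and $n\lambda^2\to\infty$, then $\mathcal E\ge c\lambda^2$.*

*(d) If $\Sigma=I$, $K\to\infty$ and $\log K=o(n)$, then $\mathcal E\ge c(\log K)/n$.*

Each part contradicts (1.1) at $\lambda=n^{-1/2}[\log n\log K]^{1/4}$. Part (a) shows that the term in $b_{n,d}$ is needed, and part (b) that $a_{n,d}$ cannot be squared. Part (c) shows that the term in $\lambda^2$ is needed. Part (d), with $\lambda=0$, does the same for the term in $K_\lambda$.

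In the setting of (d), Theorem 3.3 with $\lambda^2=(\log K)/(c_0n)$ gives $\mathcal E=O_P((\log K)/n)$, which matches the lower bound. We do not claim that the powers of $s$, $\omega_0$ and $K_\lambda$ in (3.2) are optimal.

**Remark 4.1.** Part (a) survives the other readings mentioned in Remark 3.1. With or without the square root, the shrinkage factors tend to one. The variance estimates tend to $(1,1)$ if pooled, and to $(2,5)$ if computed without the labels. The slope $\widehat\xi$ of $\widehat f$ therefore tends to $(2,4)^T$ or $(1,4/5)^T$, and its intercept tends to zero. Neither limit is parallel to $\xi=(0,4)^T$, so the limiting error exceeds the Bayes error. Since $\widetilde\mu_2-\widetilde\mu_1\to\Delta$ in probability, the published plug-in expression $\bar\Phi\big((\widetilde\mu_2-\widetilde\mu_1)^T\widehat\xi/[2(\widehat\xi^T\Sigma\widehat\xi)^{1/2}]\big)$ has the same limit.

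**Remark 4.2.** The published estimation and sparsity recovery theorems have the exponent $n^2\lambda^4$ where ours have $n\lambda^2$. Appendix B shows that this correction is also necessary.

### 4.2 Where the Bound Holds

Suppose that $2\le K\le n^q$ for a fixed $q$, and take the published tuning

$$
\lambda=Ln^{-1/2}[\log n\log K]^{1/4},\qquad L\text{ fixed},\quad c_0L^2\ge2\sqrt q . \tag{4.2}
$$

Then $n\lambda^2=O(\log n)$. Also $c_0n\lambda^2\ge2\log K$, so $K_\lambda\le e^{-c_0n\lambda^2/2}\to0$.

**Corollary 4.1.** *(Growing Signal Dimension) Assume (A1)–(A4), (4.2), $\Sigma=D$ and $\mu_1+\mu_2=0$. If $s,\omega_0\ge2$ and $s^2\omega_0^2\ge\log n$, then (1.1) holds, even without the factor $\log s\log\omega_0$.*

The shrinkage bias disappears under hard thresholding, a modification of NSC studied by Choi, Bair and Lee (2017) and by Sahtout, Wang and Ghimire (2025). Let $\bar g$ be the rule (3.1) with $\widetilde\mu_{mk}$ replaced by $\widehat\mu_{mk}\mathbf 1\{k\in\widehat S_m\}$.

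**Corollary 4.2.** *(Unshrunk Centroids) Under (A1)–(A4), if $K_\lambda\to0$ and $\lambda\omega_0\le c_1/3$, then*

$$
\mathcal C(\bar g)-\mathcal C(g^*)\le O_P\Big(\frac{s^2\omega_0^2}{n\delta^2}\Big)+\frac{4c_s}{\delta^2}\big(a_{n,d}+b_{n,d}^2\big).
$$

In particular, if $\Sigma=D$ and $\mu_1+\mu_2=0$, the excess error of $\bar g$ is $O_P(s^2\omega_0^2/n)$.

## Appendix A: Proofs for Section 3

For an affine function $f(x)=\beta^T(x-\mu_a)+\beta_0$, let $\|f\|_*$ be its norm in $L^2(N(\mu_a,\Sigma))$. Thus

$$
\|f\|_*^2=\beta^T\Sigma\beta+\beta_0^2,\qquad \langle f,f^*\rangle_*=\beta^T\Delta,\qquad \|f^*\|_*=\delta .
$$

### A.1 Affine Rules

**Lemma A.1.** *Every affine $f$ satisfies $\mathcal C(\mathbf 1\{f>0\})-\mathcal C(g^*)\le2\|f-f^*\|_*^2/\delta^2$.*

*Proof.* Put $\varepsilon=\|f-f^*\|_*/\delta$. The left side is at most one, so we may assume $\varepsilon^2\le1/2$. Then $\beta^T\Delta\ge(1-\varepsilon)\delta^2>0$. Define

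$$
\sigma=(\beta^T\Sigma\beta)^{1/2},\qquad r=\frac{\beta^T\Delta}{\sigma\delta}\in(0,1],\qquad v=\frac{\beta_0}{\sigma}.
$$

The squared distance from $f^*$ to the line spanned by $f$ is $\delta^2[1-r^2/(1+v^2)]$, and it is at most $\varepsilon^2\delta^2$. Hence $r^2\ge(1-\varepsilon^2)(1+v^2)$, which gives $1-r\le\varepsilon^2$ and $v^2\le2\varepsilon^2$.

In the two classes, $f(X)/\sigma$ has the laws $N(v\mp r\delta/2,1)$. Since $|\bar\Phi''|\le1/4$ and $\bar\Phi$ is convex on $[0,\infty)$,

$$
\begin{aligned}
\mathcal C(\mathbf 1\{f>0\})&=\tfrac12\bar\Phi(r\delta/2-v)+\tfrac12\bar\Phi(r\delta/2+v)\\
&\le\bar\Phi(r\delta/2)+v^2/8\\
&\le r\bar\Phi(\delta/2)+(1-r)/2+v^2/8\ \le\ \mathcal C(g^*)+\varepsilon^2 .\qquad\blacksquare
\end{aligned}
$$

### A.2 A Single Centroid

By Hoeffding's inequality, $n_1,n_2\ge n/3$ with probability at least $1-2e^{-n/18}$. From now on we condition on labels with this property. We take $c_0\le1/18$, so the discarded probability is absorbed in all our bounds.

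Let $\ell_{mk}(x)=\mu_{mk}^T\Sigma_k^{-1}(x_{G_k}-\tfrac12\mu_{mk})$ be the population version of $\widehat\ell_{mk}$.

**Lemma A.2.** *Assume (A1) and (A3), and fix $m$ and $k$.*

*(i) With probability at least $1-Ce^{-2c_0n\lambda^2}$, we have $\|\Sigma_k^{-1/2}(\widetilde\mu_{mk}-\mu_{mk})\|_2\le3\lambda\omega_{mk}$, and also $\widetilde\mu_{mk}=0$ if $k\notin S_m$.*

*(ii) We have*

$$
\mathbb E\|\widehat\ell_{mk}-\ell_{mk}\|_*\le
\begin{cases}
C\omega_0(n^{-1/2}+\lambda), & k\in S_m,\\
C\omega_0n^{-1/2}e^{-c_0n\lambda^2}, & k\notin S_m .
\end{cases}
$$

*Proof.* Write $|\cdot|$ for the Euclidean norm. Put $p=d_k=o(n)$, $\nu=n-2$, $\tau=\lambda\omega_{mk}$, and

$$
\theta=\Sigma_k^{-1/2}\mu_{mk},\qquad y=\Sigma_k^{-1/2}\widehat\mu_{mk},\qquad W=\Sigma_k^{-1/2}\widehat\Sigma_k\Sigma_k^{-1/2}.
$$

Then $|\theta|\le c_2$ and $y\sim N(\theta,I/n_m)$. The matrix $\nu W$ is Wishart as in Section 2.2 and is independent of $y$. Let $V=|y|^2/(y^TW^{-1}y)$. By (F1), $V$ is independent of $y$ and $\nu V\sim\chi^2_{\nu-p+1}$, so $\mathbb EV\le1$.

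In this notation $\Sigma_k^{-1/2}\widetilde\mu_{mk}=\alpha y$, where $\alpha=(1-\tau\sqrt V/|y|)_+$. Therefore

$$
|\alpha y-\theta|\le|y-\theta|+\tau\sqrt V . \tag{A.1}
$$

(i) By (F3) and (A3),

$$
\mathbb P(V\notin[\tfrac14,4])\le2e^{-cn},\qquad
\mathbb P(|y-\theta|>\tau/2)\le\big(\sqrt2\,e^{-c_4^2n\lambda^2/48}\big)^p .
$$

The power $p$ can be dropped, because $\min(1,t^p)\le t$ for $t\ge0$. As $\lambda\le1$, the two probabilities sum to at most $Ce^{-2c_0n\lambda^2}$ for a suitable $c_0$. Outside these two events, the right side of (A.1) is at most $3\tau$. If moreover $\theta=0$, then $|y|\le\tau/2\le\tau\sqrt V$, so $\alpha=0$.

(ii) Put $z=\Sigma_k^{-1/2}x_{G_k}$. When $x\sim N(\mu_a,\Sigma)$, the vector $z$ has identity covariance and a mean of norm at most $c_2$. We have

$$
(\widehat\ell_{mk}-\ell_{mk})(x)=(\alpha W^{-1}y-\theta)^T(z-\tfrac12\alpha y)-\tfrac12\theta^T(\alpha y-\theta).
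$$

Since $\alpha W^{-1}y-\theta=\alpha(W^{-1}-I)y+(\alpha y-\theta)$ and $0\le\alpha\le1$, it follows that

$$
\|\widehat\ell_{mk}-\ell_{mk}\|_*\le C(1+|y|)\big(|(W^{-1}-I)y|+|\alpha y-\theta|\big). \tag{A.2}
$$

Let $\rho=(1+|y|)\big(|(W^{-1}-I)y|+|y-\theta|\big)$. We have $\mathbb E|y-\theta|^4\le3p^2/n_m^2$, and hence $\mathbb E(1+|y|)^4\le C$. Using (F2) given $y$, and then Cauchy–Schwarz,

$$
\mathbb E\rho^2\le \frac{Cp}{n}\,\mathbb E(1+|y|)^4+2\big[\mathbb E(1+|y|)^4\,\mathbb E|y-\theta|^4\big]^{1/2}\le\frac{Cp}{n}\le\frac{C\omega_0^2}{n}.
$$

By (A.1), the right side of (A.2) is at most $C\rho+C\tau(1+|y|)\sqrt V$. Its expectation is at most $C\omega_0(n^{-1/2}+\lambda)$, which is the first bound.

If $\theta=0$, the right side of (A.2) is at most $C\rho$, and the left side vanishes when $\alpha=0$. Its expectation is therefore at most $C[\mathbb E\rho^2\,\mathbb P(\alpha\ne0)]^{1/2}$. Part (i) gives the second bound. $\blacksquare$

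### A.3 Proof of Theorem 3.3

Let $f^\circ=\sum_k(\ell_{2k}-\ell_{1k})$, so that $f^\circ(x)=(D^{-1}\Delta)^T(x-\mu_a)$. By Lemma A.1,

$$
\mathcal C(g)-\mathcal C(g^*)\le\frac{4}{\delta^2}\big(\|\widehat f-f^\circ\|_*^2+\|f^\circ-f^*\|_*^2\big). \tag{A.3}
$$

By (A4), at most $2s$ of the $2K$ centroids are nonzero. The triangle inequality and Lemma A.2(ii) give

$$
\mathbb E\|\widehat f-f^\circ\|_*\le C\omega_0\big(sn^{-1/2}+s\lambda+K_\lambda n^{-1/2}\big).
$$

Markov's inequality now yields the $O_P$ term in (3.2).

For the other term, let $\eta$ equal $(\Sigma_{\mathcal{MM}})^{-1}\Delta_{\mathcal M}$ on $\mathcal M$ and zero elsewhere. The vector $\Sigma(\xi-\eta)$ vanishes on $\mathcal M$. Thus $\xi-\eta$ is $\Sigma$-orthogonal to both $\eta$ and $D^{-1}\Delta$, which are supported on $\mathcal M$. Applying Pythagoras' theorem twice,

$$
\begin{aligned}
\|f^\circ-f^*\|_*^2&=\|\Sigma^{1/2}(D^{-1}\Delta-\eta)\|_2^2+\xi^T\Sigma\xi-\eta^T\Sigma\eta\\
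&\le c_sb_{n,d}^2+\Delta_{\mathcal M}^T\big[(\Sigma^{-1})_{\mathcal{MM}}-(\Sigma_{\mathcal{MM}})^{-1}\big]\Delta_{\mathcal M}\\
&\le c_s(b_{n,d}^2+a_{n,d}).
\end{aligned}\tag{A.4}
$$

Substituting into (A.3) proves (3.2). $\blacksquare$

### A.4 Proofs of Theorems 3.1 and 3.2

Theorem 3.1 follows from Lemma A.2(i), since (A2) gives $\|\Sigma_k^{1/2}\|\le c_3^{-1/2}$.

For Theorem 3.2, the $2K$ events in Lemma A.2(i) hold together with probability at least $1-CK_\lambda$. On their intersection, every zero centroid is estimated by zero. No other centroid is, because $\|\Sigma_k^{-1/2}\mu_{mk}\|_2>c_1\ge3\lambda\omega_0$ for $k\in S_m$. Hence $\widehat S_m=S_m$ for $m=1,2$.

Given $\widehat\Sigma_k$, the vectors $\widetilde\mu_{1k}$ and $\widetilde\mu_{2k}$ are independent. They have no atom except possibly at zero, since the shrinkage map is injective wherever it is nonzero. Thus $\widehat{\mathcal S}=\widehat S_1\cup\widehat S_2$ almost surely, and (A4) finishes the proof. $\blacksquare$

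## Appendix B: Proofs for Section 4

### B.1 Proof of Proposition 4.1

Here gNSC reduces to (2.1) with $\tau=2\lambda$, and the slope of $\widehat f$ has coordinates $\widehat\xi_k=(\widetilde\mu_{2k}-\widetilde\mu_{1k})/\widehat\sigma_k^2$. The sample means and variances of the first two coordinates have errors $O_P(n^{-1/2})$. Since $\lambda\to0$,

$$
\widehat\xi_1=2-4\lambda+O_P(n^{-1/2}),\qquad \widehat\xi_2=4-4\lambda+O_P(n^{-1/2}).
$$

All inequalities for $\mathcal E$ below are asserted with probability tending to one.

Put $r=\widehat\xi^T\Delta/[\delta(\widehat\xi^T\Sigma\widehat\xi)^{1/2}]$. The rule $g$ depends on $X$ only through $\widehat\xi^TX$, and the best rule based on that statistic has error $\bar\Phi(|r|\delta/2)$. In all four examples $\delta$ has a finite positive limit, so

$$
\mathcal E\ge\tfrac{\delta}{2}\,\phi\big(\tfrac{\delta}{2}\big)(1-|r|)\ge c(1-r^2). \tag{B.1}
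$$

(a) The set $\mathcal M$ contains both coordinates, so $a_{n,d}=0$. We have $\delta^2=16$, while $\widehat\xi^T\Delta\to20$ and $\widehat\xi^T\Sigma\widehat\xi\to28$ in probability. Hence $1-r^2\to3/28$.

(b) Direct inversion gives $a_{n,d}=\Sigma_{13}^2/(1-\Sigma_{13}^2)$ and $\delta^2=20+4a_{n,d}$. Also $\Sigma_{\mathcal{MM}}=I$, so $b_{n,d}=0$. By Theorem 3.2, $\widehat\xi_3=0$ with probability tending to one. On that event, Cauchy–Schwarz gives $r^2\le20/\delta^2$, that is, $1-r^2\ge4a_{n,d}/\delta^2$.

(c) When $\Sigma=I$, the squared length of the component of $\widehat\xi$ along $\Delta$ tends to $20$. The orthogonal component has squared length

$$
N=\tfrac15(2\widehat\xi_1-\widehat\xi_2)^2+\sum_{k\ge3}\widehat\xi_k^2 .
$$

So (B.1) gives $\mathcal E\ge c\min(N,1)$ for every sequence $\lambda\to0$. Now $2\widehat\xi_1-\widehat\xi_2=-4\lambda+O_P(n^{-1/2})$. If $n\lambda^2\to\infty$, it follows that $N\ge\lambda^2$ with probability tending to one.

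(d) For $k\ge3$ and $t>0$, consider the event

$$
B_k(t)=\{\widehat\sigma_k\le2\}\cap\{\widehat\mu_{1k}\le0\}\cap\{\widehat\mu_{2k}\ge4\lambda+t\}.
$$

On it, $\widetilde\mu_{2k}\ge t$ and $\widehat\xi_k\ge t/4$. Its three conditions are independent, and the first has probability at least $3/4$ by Markov's inequality. Hence

$$
\mathbb P(B_k(t))\ge\tfrac38\,\bar\Phi\big(\sqrt n(4\lambda+t)\big)\ge c\,e^{-32n\lambda^2-2nt^2}. \tag{B.2}
$$

These events are independent for different $k$ and have equal probabilities.

Split the sample sizes into two subsequences. Along the one with $n\lambda^2>(\log K)/64$, part (c) gives the claim. Along the other, the number of events $B_k(n^{-1/2})$ that occur is binomial with mean at least $c\sqrt K\to\infty$. By Chebyshev's inequality, it exceeds half its mean with probability tending to one. Then $N\ge c\sqrt K/n\ge c(\log K)/n$, and $\mathcal E\ge c\min(N,1)$ gives the claim. $\blacksquare$

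### B.2 Proof of Remark 4.2

In model (4.1), take $\Sigma=I$ and $\lambda=n^{-1/4}$, so that $n\lambda^2=\sqrt n$ and $n^2\lambda^4=n$.

For any fixed $u>0$, (B.2) gives $\mathbb P(|\widetilde\mu_{23}-\mu_{23}|\ge u\lambda)\ge ce^{-(32+2u^2)\sqrt n}$. This is not $O(e^{-C'n^2\lambda^4})$ for any $C'>0$, contrary to Theorem 3.2 of Yang et al. (2014).

Next, $K=\lceil\exp(n^{3/4})\rceil$ satisfies the condition $K=o(e^{C'n^2\lambda^4})$ of their Theorem 3.3 for every $C'>0$. But $Ke^{-32\sqrt n}\to\infty$, so some $B_k(n^{-1/2})$ occurs with probability tending to one. Hence $\mathbb P(\widehat{\mathcal S}\ne\mathcal S)\to1$. $\blacksquare$

### B.3 Proofs of Corollaries 4.1 and 4.2

If $\Sigma=D$, then $a_{n,d}=b_{n,d}=0$, and (A2) gives $\delta^2\ge c_3c_s$. Under (4.2), Theorem 3.3 bounds the excess error by

$$
O_P\Big(\frac{s^2\omega_0^2\log n}{nc_s}\Big).
$$

By hypothesis and Remark 3.2, $\log n\le s^2\omega_0^2\le Cc_s^2\omega_0^2$. The excess error is therefore $O_P(c_ss^2\omega_0^4/n)$, which proves Corollary 4.1.

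For Corollary 4.2, let $\bar f=\sum_{k\in S_2}\widehat\ell_{2k}-\sum_{k\in S_1}\widehat\ell_{1k}$, with every term computed at $\lambda=0$. Lemma A.2(ii) gives $\mathbb E\|\bar f-f^\circ\|_*\le Cs\omega_0n^{-1/2}$. By Theorem 3.2, $\bar g=\mathbf 1\{\bar f>0\}$ with probability tending to one. Markov's inequality, (A.3) and (A.4), applied with $\bar f$ in place of $\widehat f$, give the result. $\blacksquare$
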